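# A Short Proof that the Generalized Meek Conjecture Fails for Linear Models of Mixed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algebraic models of linear structural equation models on $n$ variables are partially ordered by inclusion. Van Ommen and Roelfsema (2026) found by computer enumeration that Meek's conjecture does not generalize to this order for maximal arid, arid, bow-free or general acyclic directed mixed graphs. For these classes the order is not graded when $n=5$, and even an inclusion of codimension one need not come from deleting an edge. We prove both statements by hand, the first for all $n\ge5$ and the second for all $n\ge 4$. The proof turns one polynomial constraint into two rules about paths, which determine the adjacencies of any intermediate graph. It also shows that for $n\ge4$, one model can cover another while exceeding it by $n-3$ dimensions.

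**Keywords:** Structural Equation Model; Mixed Graph; Verma Constraint; Meek's Conjecture.

## 1. Introduction

When the model of one directed acyclic graph (DAG) is contained in that of another, we can pass from the larger to the smaller by deleting one edge at a time, switching between equivalent graphs along the way. This was conjectured by Meek (1998) and proved by Chickering (2002). It is the reason why greedy equivalence search succeeds in the large-sample limit.

Latent confounders are represented by mixed graphs, whose models may impose equality constraints other than conditional independences. For linear models, the main mathematical result of Van Ommen and Roelfsema (2026, Section 4.1) is that Meek's conjecture then fails in two ways. First, there are a five-edge DAG and a seven-edge maximal arid graph on five nodes whose models are nested, with no model of any acyclic mixed graph strictly between them. Second, there are nested models whose dimensions differ by one, but which have no representatives differing by one edge.

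Their argument is computational. They extend the randomized inclusion test of Van Ommen (2024), combine it with three identification algorithms, and use it to compare 194,574 clusters representing nearly thirty million graphs on five nodes. We know of no earlier proof that avoids enumerating graphs.

We give such a proof here. In Section 3, we write the constraint of one graph in two ways, each equating two products of entries of the covariance matrix and its inverse. Whether such an entry vanishes can be read off from paths. We thus obtain two rules that every graph with a smaller model must obey, as must all of its subgraphs. Four short steps then determine the adjacencies of any intermediate graph, with no separate treatment of bows or of unidentifiable parameters. Section 4 deduces both failures of the conjecture. Apart from standard facts about the dimension of a variety, the proof is self-contained.

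On four nodes, our larger graph is the Verma graph (Robins, 1986; Verma and Pearl, 1990). Its constraint in the linear case is well known (Drton et al., 2020), and we derive it from regression residuals in the manner of Van Ommen and Mooij (2017). Subgraphs were used to obtain necessary conditions for model equivalence by Nowzohour et al. (2017). The figures of Van Ommen and Roelfsema were not available to us, so we constructed our examples from the description in their text. For $n=4$ and $n=5$ they may well be the same graphs, and we claim no novelty for them. Our contribution is the proof and its extension to larger $n$.

## 2. Preliminaries

### 2.1. Graph Classes

An *acyclic directed mixed graph (ADMG)* on a set $V$ of $n$ nodes has directed and bidirected edges and no directed cycle. Two nodes may be joined by an edge of each type, which is called a *bow*. We write $v \mathrel{\ast\!\!\to} w$ for an edge that is either $v\to w$ or $v\leftrightarrow w$. A *subgraph* is obtained by deleting edges and keeping all nodes.

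A *path* is a sequence of distinct nodes with a specified edge between each consecutive pair. An inner node is a *collider* if both of its edges on the path have an arrowhead at it. A *trek* is a path without colliders, and a *collider path* is a path all of whose inner nodes are colliders. A path is both if and only if it is a single edge. For distinct nodes of a given graph, we write

$$v\sim w \ \text{ if a trek joins them},\qquad v\approx w \ \text{ if a collider path joins them}.$$

The following definitions (Shpitser et al., 2018; see also Evans, 2021) are needed only to place our examples in the right class. The *closure* $\langle S\rangle$ of a set $S$ is found by repeatedly discarding nodes that, in the graph induced on the remaining nodes, have no bidirected path to $S$ or no directed path to $S$. The nodes of $S$ are always kept. A graph is *arid* if $\langle\{v\}\rangle=\{v\}$ for all $v$. An arid graph is *maximal arid (a MArG)* if $v$ and $w$ are adjacent whenever $\langle\{v,w\}\rangle$ is connected by bidirected edges. We have

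$$\text{DAGs}\subseteq\text{MArGs}\subseteq\text{arid graphs}\subseteq\text{bow-free ADMGs}\subseteq\text{ADMGs}.$$

### 2.2. Algebraic Models

An ADMG $F$ describes centred variables satisfying $X_v=\sum_{p}\lambda_{pv}X_p+\epsilon_v$, where $\lambda_{pv}=0$ unless $p\to v$. The noise covariance $\Omega=(\omega_{vw})$ is positive definite, with $\omega_{vw}=0$ unless $v=w$ or $v\leftrightarrow w$. The covariance matrix $\Sigma=(\sigma_{vw})$ of $X$ and its inverse $K=(\kappa_{vw})$ are

$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1},\qquad K=(I-\Lambda)\,\Omega^{-1}(I-\Lambda)^{T}. \tag{1}$$

The *model* $\mathcal M(F)$ is the set of all such $\Sigma$. The *algebraic model* $\overline{\mathcal M}(F)$ is its Zariski closure, and two graphs are *equivalent* if their algebraic models are equal. The model of a subgraph of $F$ is contained in $\mathcal M(F)$.

All functions of $\Sigma$ used below are rational, with denominators that do not vanish on positive definite matrices. We use two elementary properties of such functions.

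- If one vanishes on $\mathcal M(H)$ and $\overline{\mathcal M}(F)\subseteq\overline{\mathcal M}(H)$, then it vanishes on $\mathcal M(F)$, since its numerator does.
- A product vanishes on $\mathcal M(F)$ only if one of its factors does, since the factors are rational functions on an open set of parameters.

The next lemma is the familiar separation criterion (Spirtes et al., 1998) for the empty and the full conditioning set.

**Lemma 1.** *Let $v\ne w$ be nodes of an ADMG $F$. Then $\sigma_{vw}$ is not identically zero on $\mathcal M(F)$ iff $v\sim w$, and $\kappa_{vw}$ is not identically zero on $\mathcal M(F)$ iff $v\approx w$.*

**Proof.** Expand (1), using $(I-\Lambda)^{-1}=\sum_j\Lambda^j$. The terms of $\sigma_{vw}$ correspond to walks $v\leftarrow\dots\leftarrow s$, $t\to\dots\to w$ with $s=t$ or $s\leftrightarrow t$. A term of $\kappa_{vw}$ requires nodes $s,t$ that are equal or joined by a bidirected path, where $s$ is $v$ or a child of $v$, and $t$ is $w$ or a child of $w$. Shortcutting repeated nodes gives a trek in the first case and a collider path in the second.

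Conversely, let $B$ be the adjacency matrix of the bidirected edges, and let $\delta>0$ be small. With positive edge coefficients and $\Omega=I+\delta B$, no terms of $\sigma_{vw}$ cancel. With negative edge coefficients and $\Omega=I-\delta B$, we have $\Omega^{-1}=\sum_j\delta^jB^j$, and no terms of $\kappa_{vw}$ cancel. ∎

### 2.3. Partially Ordered Sets

The algebraic models of a class of graphs on $V$ form a finite poset under inclusion. A model $N$ *covers* $M$ if $M\subsetneq N$ and no model of the poset lies strictly between them. The poset is *graded* if some integer-valued function increases by exactly one along every cover.

An algebraic model is irreducible, because it has a polynomial parametrization. A proper inclusion of algebraic models therefore strictly increases the dimension (Cox et al., 2015, Chapters 4 and 9). We define $\operatorname{rank}(F)=\dim\overline{\mathcal M}(F)-n$. Then

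$$\#\{\text{adjacent pairs of }F\}\ \le\ \operatorname{rank}(F)\ \le\ \#\{\text{edges of }F\}. \tag{2}$$

The upper bound counts parameters. For the lower bound, the derivative of $\Sigma$ at $(\Lambda,\Omega)=(0,I)$ is $\dot\Lambda+\dot\Lambda^T+\dot\Omega$. Its image has one dimension for each node and one for each adjacent pair. This argument is also used by Améndola et al. (2020).

## 3. Determining the Models Between Two Graphs

### 3.1. The Two Graphs

Fix $n\ge4$ and let $V=A\cup\{b,c,d\}$ with $|A|=n-3$. Define two graphs by their edges:

$$
\begin{aligned}
D:&\quad a\to b\ \ (a\in A), && c\to b,\quad d\to b,\quad c\to d;\\
G:&\quad a\to b,\ \ a\to c\ \ (a\in A), && b\to c,\quad c\to d,\quad b\leftrightarrow d.
\end{aligned}
$$

The graph $D$ is a DAG. The only bidirected edge of $G$ is $b\leftrightarrow d$, and no directed edge joins $b$ and $d$, so $G$ is arid. Only the adjacent pair $\{b,d\}$ can have a closure connected by bidirected edges, so $G$ is a MArG. By (2),

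$$\operatorname{rank}(D)=n,\qquad \operatorname{rank}(G)=2n-3.$$

Let $\beta(\Sigma)=-\kappa_{cd}/\kappa_{dd}$. This is the coefficient of $X_c$ in the regression of $X_d$ on all other variables.

**Lemma 2.** *Let $\Sigma$ be positive definite.*

1. *$\Sigma\in\mathcal M(D)$ iff $\sigma_{aa'}=\sigma_{ac}=\sigma_{ad}=0$ for all $a\in A$ and $a'\in A\setminus\{a\}$.*
2. *$\Sigma\in\mathcal M(G)$ iff $\sigma_{aa'}=0$ and $\sigma_{ad}=\beta(\Sigma)\,\sigma_{ac}$ for all $a\in A$ and $a'\in A\setminus\{a\}$.*

*In particular, $\mathcal M(D)\subseteq\mathcal M(G)$.*

**Proof.** (1) The zeros are necessary by Lemma 1. If they hold, define each $\epsilon_v$ as the residual of $X_v$ after regression on its parents in $D$. These residuals are uncorrelated, so $\Sigma\in\mathcal M(D)$.

(2) Let $R$ be the residual of $X_c$ after regression on $X_A$ and $X_b$. Taking the covariance of $R$ with the regression equation of $X_d$ on all other variables shows that $\beta=\beta(\Sigma)$ is the unique number satisfying

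$$\operatorname{Cov}(X_d-\beta X_c,\,R)=0.$$

In any parametrization by $G$, the term $\epsilon_c$ is uncorrelated with $X_A$ and $X_b$, so $\epsilon_c=R$. It is also uncorrelated with $\epsilon_d=X_d-\lambda_{cd}X_c$, so $\lambda_{cd}=\beta$. Since $\epsilon_a=X_a$, the stated equations are just $\omega_{aa'}=0$ and $\omega_{ad}=0$.

Conversely, suppose the equations hold. Take $\epsilon_a=X_a$, let $\epsilon_b$ be the residual of $X_b$ after regression on $X_A$, and take $\epsilon_c=R$ and $\epsilon_d=X_d-\beta X_c$. All pairs except possibly $(\epsilon_b,\epsilon_d)$ are uncorrelated, so $\Sigma\in\mathcal M(G)$. ∎

### 3.2. From Constraints to Paths

On $\mathcal M(G)$ we have, for each $a\in A$,

$$\sigma_{ad}\,\kappa_{dd}=-\sigma_{ac}\,\kappa_{cd},\qquad\qquad \sigma_{aa}\,\kappa_{ad}=-\sigma_{ab}\,\kappa_{bd}. \tag{3}$$

The first identity restates Lemma 2. The second follows from the first, because

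$$0=(\Sigma K)_{ad}=\sigma_{aa}\kappa_{ad}+\sigma_{ab}\kappa_{bd}+\sigma_{ac}\kappa_{cd}+\sigma_{ad}\kappa_{dd}.$$

**Lemma 3.** *Let $F$ be an ADMG with $\overline{\mathcal M}(F)\subseteq\overline{\mathcal M}(G)$. Then no trek in $F$ joins two nodes of $A$, and for each $a\in A$:*

- **(R1)** *$a\sim d$ iff both $a\sim c$ and $c\approx d$;*
- **(R2)** *$a\approx d$ iff both $a\sim b$ and $b\approx d$.*

*Moreover, every trek from $a$ to $d$ ends with an edge between $c$ and $d$, and every collider path from $a$ to $d$ starts with an edge between $a$ and $b$. The nodes of $A\cup\{d\}$ have no neighbours other than $b$ and $c$.*

**Proof.** The equations $\sigma_{aa'}=0$ and (3) hold on $\mathcal M(F)$, and $\sigma_{aa},\kappa_{dd}>0$. Lemma 1 now gives the first assertion and both rules.

The rules also hold for every subgraph of $F$. Apply (R1) to the subgraph consisting of one trek from $a$ to $d$. Then $c$ lies on this trek, and the part from $c$ to $d$ is also a collider path, hence a single edge. In the same way, apply (R2) to one collider path from $a$ to $d$. The part from $a$ to $b$ is then also a trek, hence a single edge.

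Finally, an edge between two nodes of $A\cup\{d\}$ would be one of the treks just excluded. ∎

### 3.3. Intermediate Graphs

**Lemma 4.** *Let $H$ be an ADMG with $\overline{\mathcal M}(D)\subsetneq\overline{\mathcal M}(H)\subseteq\overline{\mathcal M}(G)$. Then $H$ contains $b\to c$, $c\to d$ and $b\leftrightarrow d$. For each $a\in A$, it also contains an edge $a\mathrel{\ast\!\!\to}b$ and an edge between $a$ and $c$.*

**Proof.** Lemma 3 applies to $H$ and to all its subgraphs. In $D$, we have $c\approx d$ and $a\approx d$ for every $a\in A$. So $\kappa_{cd}$ and $\kappa_{ad}$ vanish neither on $\mathcal M(D)$ nor on $\mathcal M(H)$, and the same relations hold in $H$. For each $a$, fix a collider path $P_a$ from $a$ to $d$ in $H$. By Lemma 3, it starts with an edge $a\mathrel{\ast\!\!\to}b$.

*Step 1: $b$ has a child.* Suppose it has none. For $\Sigma\in\mathcal M(H)$, let $\Sigma^\circ$ be obtained by setting $\sigma_{bv}=\sigma_{vb}=0$ for all $v\ne b$. Then $\Sigma^\circ\in\mathcal M(H)$, because we can replace $X_b$ by independent noise without affecting any other variable. Comparing the constraint of $G$ at $\Sigma$ and at $\Sigma^\circ$ gives

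$$\sigma_{ac}\,\bigl(\beta(\Sigma)-\beta(\Sigma^\circ)\bigr)=0\qquad\text{on }\mathcal M(H),\text{ for all }a\in A.$$

Some $\sigma_{ac}$ is not identically zero on $\mathcal M(H)$. Otherwise every $\sigma_{ad}$ would vanish too, and Lemma 2 would give $\mathcal M(H)\subseteq\mathcal M(D)$.

Hence $\beta(\Sigma)=\beta(\Sigma^\circ)$ on $\mathcal M(H)$, and therefore on $\mathcal M(D)$. But the subgraph $c\to b\leftarrow d$ of $D$, with unit coefficients and noise variances, has $\beta(\Sigma)=-\tfrac12$ and $\beta(\Sigma^\circ)=0$. This is a contradiction.

*Step 2: $b\to c$ is in $H$.* The child of $b$ is not $d$, since the trek $a\mathrel{\ast\!\!\to}b\to d$ is excluded by Lemma 3. If it were some $a\in A$, we could replace the first edge of $P_a$ by $a\leftarrow b$. The resulting path, viewed as a subgraph, has $a\sim b$ and $b\approx d$ but not $a\approx d$, contrary to (R2). So the child is $c$.

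*Step 3: the edges at $d$ are exactly $c\to d$ and $b\leftrightarrow d$.* Take any $a\in A$. We now have $a\sim c$ through $a\mathrel{\ast\!\!\to}b\to c$, and we know that $c\approx d$. By (R1), $a\sim d$, so $c$ and $d$ are adjacent by Lemma 3.

No edge between them has an arrowhead at $c$. Together with the trek $a\mathrel{\ast\!\!\to}b\to c$, it would form a path with $a\sim c$ and $c\approx d$ but not $a\sim d$, contrary to (R1). Thus $c\to d$ is the only edge between them.

It follows that the last inner node of $P_a$ cannot be $c$. So it is $b$, and $H$ contains $d\mathrel{\ast\!\!\to}b$. The edge $d\to b$ would close a directed cycle, and $b\to d$ was excluded in Step 2. So $b\leftrightarrow d$ is the only edge between $b$ and $d$.

*Step 4: every $a\in A$ is adjacent to $c$.* Delete row and column $d$ from $\Sigma$, invert, and take the $(a,c)$ entry. This function does not vanish on $\mathcal M(D)$, as the subgraph $a\to b\leftarrow c$ shows. So it does not vanish on $\mathcal M(H)$. Since $d$ has no children in $H$, the reduced matrix belongs to the model of the graph induced by $H$ on $V\setminus\{d\}$. By Lemma 1, $H$ has a collider path $Q$ from $a$ to $c$ that avoids $d$.

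Suppose $a$ is not adjacent to $c$. Then $Q$ starts with $a\mathrel{\ast\!\!\to}b$ and has $b$ as a collider. Consider the subgraph consisting of $Q$, $b\to c$ and $b\leftrightarrow d$. It has $a\sim c$ through $b\to c$. It has $c\approx d$ by following $Q$ from $c$ to $b$ and then taking $b\leftrightarrow d$. By (R1) and Lemma 3, it must contain an edge between $c$ and $d$. But its only edge at $d$ is $b\leftrightarrow d$, a contradiction. ∎

## 4. Gradedness and Meek's Conjecture

For a class of graphs, the generalized Meek conjecture makes two assertions. First, any two nested algebraic models are joined by a chain of models in which the rank rises by one at each step. Second, two nested models whose ranks differ by one have representatives such that the smaller is obtained by deleting one edge from the larger. The following theorem refutes both for MArGs and every larger class in Section 2.1.

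**Theorem 5.** *Consider the algebraic models of linear structural equation models on $n$ nodes.*

1. *For $n\ge4$, the DAG $D$ of rank $n$ and the MArG $G$ of rank $2n-3$ satisfy $\overline{\mathcal M}(D)\subsetneq\overline{\mathcal M}(G)$, and no ADMG has an algebraic model strictly between them.*
2. *For $n\ge5$, the posets of MArGs, arid graphs, bow-free ADMGs and ADMGs are not graded.*
3. *For $n\ge4$, there are a DAG and a MArG with nested algebraic models whose ranks differ by one, such that no ADMG equivalent to the DAG is obtained by deleting one edge from an ADMG equivalent to the MArG.*

**Proof.** (1) The inclusion follows from Lemma 2, and it is strict because the ranks differ. Suppose $\overline{\mathcal M}(D)\subsetneq\overline{\mathcal M}(H)\subseteq\overline{\mathcal M}(G)$. By Lemma 4, $H$ has all $2n-3$ adjacencies of $G$. By (2), $\operatorname{rank}(H)\ge\operatorname{rank}(G)$, so $\overline{\mathcal M}(H)=\overline{\mathcal M}(G)$.

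(2) Each of these posets has the model of the empty graph, of rank $0$, as its least element. Its greatest element is the model of a complete DAG, of rank $\binom n2$. If the poset were graded, all maximal chains would have the same length. Building a complete DAG edge by edge gives a maximal chain with $\binom n2$ steps. A maximal chain through $\overline{\mathcal M}(D)$ and $\overline{\mathcal M}(G)$ has fewer steps: every step raises the rank, and by part 1 one step raises it by $n-3\ge2$.

(3) For $n=4$, take $D$ and $G$, which have ranks $4$ and $5$. By Lemma 4, any ADMG equivalent to $G$ has two edge-disjoint treks between $a$ and $c$, namely a single edge and $a\mathrel{\ast\!\!\to}b\to c$. After deleting any one edge we still have $a\sim c$, so $\sigma_{ac}$ does not vanish on the resulting model. It does vanish on $\mathcal M(D)$.

For $n>4$, add $n-4$ isolated nodes to both four-node graphs. By Lemma 1, these nodes are isolated in all equivalent graphs as well, so the claim reduces to the case $n=4$. ∎

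At $n=5$, part 1 gives a five-edge DAG and a seven-edge MArG with no intermediate ADMG. Together with parts 2 and 3, this is the result of Van Ommen and Roelfsema (2026).

## 5. Discussion and Conclusion

We proved without enumeration that both parts of the generalized Meek conjecture fail for linear models of MArGs and larger classes of ADMGs. The example also explains the failure. In $G$ we have $\sigma_{ac}=\sigma_{aa}(\lambda_{ac}+\lambda_{ab}\lambda_{bc})$, so $\mathcal M(D)$ is the part of $\mathcal M(G)$ where the direct and indirect effects of $a$ on $c$ cancel for every $a\in A$. A different graph can express all these cancellations at once. By Theorem 5, no ADMG expresses the cancellations for a nonempty proper subset of $A$. A search that must be able to follow every cover in the poset therefore needs moves that change the dimension by as much as $n-3$.

We did not use or reprove the inclusion algorithm of Van Ommen and Roelfsema, its error bounds, or their model counts and observations on coatoms. They also exhibit a second one-step counterexample, with an arid graph, which is not needed for Theorem 5(3). Our argument says nothing about the conjecture for ancestral graphs, since $G$ is not ancestral. It also leaves open whether covers with a rank gap larger than $n-3$ exist.
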